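# A Nearly $n^{1/3}$ Lower Bound on Finite-precision Schur Complement Queries for Block-diagonal Semidefinite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many Schur complements a method for block-diagonal semidefinite programming of matrix order $n$ must form. In our model, a query returns a sum of contributions of the blocks, each supported on the variables of its block, together with the raw data of a few selected blocks. Active sets, weights, search directions, randomization, and the computation between queries are unrestricted. Suppose that numbers have $n^{o(1)}$ bits and each query discloses $n^{o(1)}$ raw blocks. We prove that $n^{1/3-o(1)}$ queries are then necessary, already for finding the optimal value of a polynomially scaled linear program within $1/4$. With $m$ equality constraints, $m^{1/2-o(1)}$ queries are necessary whenever $m^{3/2}\le n\le m^{O(1)}$. For such linear programs we also give a matching upper bound, which counts only queries and assumes exact arithmetic.

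**Keywords:** Semidefinite programming, Interior point methods, Constraint reduction, Schur complement, Lower bounds.
**AMS Classification:** 90C22, 90C51, 90C60, 68Q17

## 1 Introduction

The cost of an interior point method (IPM) is the cost of one Newton system times the number of systems. Constraint reduction lowers the first factor by assembling the Schur complement matrix from selected blocks. In this work, we prove a lower bound on the second factor that holds for every way of selecting and weighting the blocks.

For semidefinite programming (SDP) of matrix order $n$, IPMs with the HKM direction [1], the AHO direction [2], and related directions need $O(\sqrt n\log(1/\epsilon))$ iterations [3]. Constraint reduction, developed earlier for linear programming (LP) [4], was brought to SDP by Park and O'Leary [5]. Building on Potra and Sheng [6], Park [7] combined a reduced HKM predictor with a reduced AHO corrector. That algorithm converges polynomially, and also superlinearly under strict complementarity and nondegeneracy. Reweighting the constraints can improve the iteration count itself. For LP with $m$ equality constraints, Lee and Sidford [8] replaced $\sqrt n$ by $\sqrt m$ up to logarithms, and Liu et al. [9] implemented this with passes over the constraints. Song and Zhang [10] extended the barrier to SDP.

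Published lower bounds for IPMs mostly concern a prescribed geometry. Todd and Ye [11] proved that a class of long-step primal-dual methods needs $\Omega(n^{1/3})$ iterations. Deza et al. [12] and Allamigeon et al. [13, 14] constructed central paths with many turns. These results do not constrain a method that leaves the path or changes its rules. The parallel lower bound of Bubeck et al. [15] concerns a black-box function rather than a list of constraints. Assadi et al. [16] proved unconditional streaming lower bounds for LP, but in fixed dimension.

Our starting point is that the algorithm of [7] uses its data in only two ways: it ranks the blocks, and it adds up their contributions. We call such an operation a *Schur query*. Suppose that numbers have $\ell\ge\log_2 n$ bits and that a query may also disclose $w$ blocks in full. For every fixed $\delta>0$, large $m$, and $3m\le n\le m^{O(1)}$, we prove that any randomized method needs at least

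$$\Big\lfloor m^{-\delta}\min\big\{\sqrt m,\ (n/(\ell w))^{1/3}\big\}\Big\rfloor$$

Schur queries in the worst case. Active sets may have any size, since $w$ limits only the disclosure of raw data. The hard instances are LPs, so they are SDPs with $1\times1$ blocks. They satisfy the Slater condition, their data and solutions are polynomially bounded, and the required accuracy is $1/4$. Thus the exponent $1/3$ of Todd and Ye applies to every method in this model, whether or not it follows a path. The same proof gives a lower bound for streaming algorithms, even with memory close to $n$.

The proof hides a pointer chasing problem [17] in an LP. Pointers are represented by Reed–Solomon codewords, as in the superimposed codes of Kautz and Singleton [18]. A recursive routing keeps the errors of fractional solutions from growing exponentially, and no column is indexed by more than one pointer, which keeps $n$ small. To control the information gathered in early iterations, we use density-restoring partitions [19] and the cryptographic device of salting [20]. Such partitions were applied to ordinary pointer chasing by Mao et al. [21].

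Sect. 2 defines Schur queries. Sect. 3 constructs the instances, and Sect. 4 determines their optimal values. We prove the lower bound in Sect. 5 and the upper bound in Sect. 6. Sect. 7 concludes.

| Symbol | Meaning |
|---|---|
| $m$, $n$ | Number of equality constraints, and matrix order |
| $\ell$, $w$ | Precision, and number of blocks disclosed per query |
| $\lvert\pi\rvert$ | Total mass of a nonnegative array $\pi$ |
| $\pi(W)$ | Sum of the entries of $\pi$ over a set $W$ |
| $W^c$ | Complement of $W$ |
| $\log$ | Logarithm to base 2 |

Table 1: Notation.

## 2 Schur Queries

We consider the pair

$$\min_{X}\ C\bullet X\quad\text{s.t. } A_i\bullet X=b_i\ (i=1,\dots,m),\quad X\succeq0, \tag{1}$$

$$\max_{y,Z}\ b^Ty\quad\text{s.t. } \sum_{i=1}^m y_iA_i+Z=C,\quad Z\succeq 0, \tag{2}$$

where all matrices are block diagonal of order $n$. The *data* of block $j$ are $(C_j,A_{1j},\dots,A_{mj})$. A method is given $b$, the block sizes, and sets $J_j\subseteq\{1,\dots,m\}$ such that $A_{ij}=0$ for $i\notin J_j$. An *$\ell$-bit number* is an integer multiple of $2^{-\ell}$ of absolute value at most $2^\ell$.

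**Definition 2.1** (Schur query)**.** An $(\ell,w)$-query specifies, for every $j$, an arbitrary function that maps the data of block $j$ to an $\ell$-bit score and a matrix $M_j$. The matrix is indexed by $\{0,\dots,m\}^2$, has $\ell$-bit entries, and vanishes outside $(J_j\cup\{0\})^2$. The answer consists of

1. the sum $\sum_jM_j$, and
2. the indices, scores, and data of the $w$ blocks with the highest scores, with ties broken by index.

Queries are adaptive. In particular, the function for block $j$ may use iterates $X_j$ and $Z_j$ that are computed from its data and the earlier answers.

In the notation of [7], the reduced Schur complement matrix for both the HKM and the AHO direction is

$$\widehat M=\sum_{j\ \text{active}}\mathcal A_jE_j^{-1}F_j\mathcal A_j^T .$$

Its $j$-th term vanishes outside $J_j^2$, so one query returns $\widehat M$ up to rounding. Row and column $0$ carry right-hand sides, residuals, duality gaps, and squared norms. Scores provide selection thresholds and maximal step lengths. Hence each Newton system, each test of a constraint reduction criterion, and each trial step costs $O(1)$ queries with $w=1$.

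We prove the lower bound for the following special case.

**Assumption 1** (Normalized LP)**.** *All blocks are $1\times1$, so that (1) reads $\min\{c^Tx: Ax=b,\ x\ge0\}$. The entries of $A$ and $b$ lie in $[-1,1]$, and $1/m\le c_j\le m$. The first $2m$ columns of $A$ are $\pm e_1,\dots,\pm e_m$, each with cost $m$.*

The first $2m$ columns make the primal problem strictly feasible and confine the dual feasible region to $[-m,m]^m$. That region contains the ball of radius $m^{-3/2}$ about $0$. All optimal solutions are polynomially bounded. A standard IPM therefore finds the optimal value within $1/4$ in $O(\sqrt n\log n)$ iterations.

## 3 Hard Instances

We fix positive integers $d$ and $\nu$ and let $r$ be a large prime. Asymptotic notation refers to $r\to\infty$, with constants that depend on $d$ and $\nu$.

Let $\mathbb F$ be the field with $p=r^3$ elements. A *pointer* is a polynomial over $\mathbb F$ of degree less than $\nu$. The pointers form an additive group $V$ of size $N=r^{3\nu}$. We call the elements of $\Lambda=\mathbb F\times\mathbb F$ *symbols*, and we define

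$$[v]:=\{(z,v(z)):z\in\mathbb F\}\subset\Lambda,\qquad (z,a)+v:=(z,a+v(z)),\qquad \eta:=\nu/p .$$

Then $[v]+v'=[v+v']$, and $|[v]\cap[v']|\le\eta p$ for $v\ne v'$.

We also fix a bijection from $V$ to the polynomials over $\mathbb F_r$ of degree less than $3\nu$. For $k=1,\dots,r$, let $h_k(v)\in\mathbb F_r$ be the value at $k$ of the image of $v$. Then

$$\#\{k: h_k(v)=h_k(v')\}\le3\nu\qquad\text{for } v\ne v'. \tag{3}$$

Consider a tree whose root has level $d$ and whose leaves have level $0$. Every internal node $G$ has $r^2$ children $G(k,a)$, where $k\in\{1,\dots,r\}$ is the *stage* and $a\in\mathbb F_r$. Every node has a *table* $s_G:V\to\Sigma_G$, and computes a function $F_G:V\to V$.

For a leaf, $\Sigma_G=V$ and $F_G(v)=s_G(v)$, which we also write as $s_0(v)$. For an internal node, $\Sigma_G=V^{r+1}$. We call the components of $s_G(v)=(s_0(v),\dots,s_r(v))$ *salts*, and we set

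$$G_k=G(k,h_k(v)),\qquad u_1=s_0(v),\qquad u_{k+1}=F_{G_k}(u_k)+s_k(v),\qquad F_G(v)=u_{r+1}. \tag{4}$$

The *position* of a node is the word of stages that leads to it from the root. The evaluation of $v^*:=F_{\rm root}(0)$ calls exactly one node at each position. The hidden answer will be $v^*(0)\in\mathbb F$.

For a nonnegative array $\pi$ on $V\times\Lambda$, we define its *sketch*, an array on $\Lambda\times\Lambda$, by

$$\operatorname{sk}(\pi)(\lambda_0,\lambda):=\frac1p\sum_{v:\ \lambda_0\in[v]}\pi(v,\lambda).$$

It has the same total mass as $\pi$. For $v\in V$ and $W\subseteq\Lambda$, the bound on $|[v]\cap[v']|$ gives

$$\pi(v,W)\ \le\ \operatorname{sk}(\pi)([v]\times W)\ \le\ \pi(v,W)+\eta\big(|\pi|-\pi(v,W)\big). \tag{5}$$

---

**Construction LP:Tree**

1. **(Variables)** Every node $G$ has variables $x_0(v)\ge0$. An internal node also has variables $x_k(v,\lambda,\lambda')\ge0$ for $k=1,\dots,r$. Here $v\in V$ and $\lambda,\lambda'\in\Lambda$, and we omit the index $G$.

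2. **(Linear expressions)** Define arrays on $V\times\Lambda$ by
$$O_0(v,\lambda)=\tfrac1p\,x_0(v)\,\mathbf 1\{\lambda\in[s_0(v)]\},$$
$$I_k(v,\lambda)=\sum_{\lambda'}x_k(v,\lambda,\lambda'),\qquad O_k\big(v,\lambda'+s_k(v)\big)=\sum_\lambda x_k(v,\lambda,\lambda').$$
Put $Y_G=\operatorname{sk}(O_r)$ for an internal node and $Y_G=\operatorname{sk}(O_0)$ for a leaf.

3. **(Equations of an internal node)** For all $k\in\{1,\dots,r\}$ and $a\in\mathbb F_r$,
$$\operatorname{sk}(I_k)=\operatorname{sk}(O_{k-1}), \tag{6}$$
$$\sum_{v:\,h_k(v)=a}x_k(v,\cdot,\cdot)=Y_{G(k,a)}, \tag{7}$$
$$\sum_{v:\,h_k(v)=a}x_0(v)=|Y_{G(k,a)}|. \tag{8}$$

4. **(Boundary equations)** For all $\lambda\in\Lambda$,
$$Y_{\rm root}(\lambda,\Lambda)=\tfrac1p\mathbf 1\{\lambda\in[0]\},\qquad Y_{\rm root}\big(\Lambda\times(\{0\}\times\mathbb F)\big)=\tfrac1p. \tag{9}$$

5. **(Objective)** Fix a bijection $\operatorname{idx}:\mathbb F\to\{0,\dots,p-1\}$, and let
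$$f(x)=p\sum_{a\in\mathbb F}\operatorname{idx}(a)\,Y_{\rm root}(\Lambda,(0,a)).$$
Write (6)–(9) as $\bar Ax=b$, and add zero rows until there are $m$ rows. The instance is
$$\min\ f(x)+\tfrac1m|x|+m\big(|x^+|+|x^-|\big)\quad\text{s.t. } \bar Ax+x^+-x^-=b,\quad x,x^+,x^-\ge0. \tag{10}$$

---

There are $O(r^{2d})$ nodes, so (6)–(9) consist of $O(r^{2d+14})$ equations in $O(r^{2d+13}N)$ variables. We always take $m\ge r^{2d+15}$. The entries of $\bar A$ and $b$ are multiples of $p^{-2}$ in $[-1,1]$, and the coefficients of $f$ lie in $[0,p^2]$. Hence (10) satisfies Assumption 1.

We will use the following locality. The column and the cost of a variable of $G$ with pointer $v$ depend on the tables only through $s_G(v)$. The column meets only the equations of $G$, those of its parent, and (9). We take these $O(r^{14})$ rows as the set $J_j$ for every column of $G$.

## 4 Optimal Value

In this section, we show that the optimal value of (10) reveals $v^*(0)$. The array $Y_G$ should be read as a joint distribution of an input symbol and an output symbol of $G$. We define

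$$\operatorname{miss}(G,v):=Y_G([v]^c\times\Lambda),\qquad \operatorname{leak}(G,v):=Y_G([v]\times[F_G(v)]^c).$$

Thus miss is the mass with a wrong input symbol, and leak is the mass with a right input symbol but a wrong output symbol.

**Lemma 4.1** (Intended solution)**.** *There is an $x\ge0$ with $\bar Ax=b$, $f(x)=\operatorname{idx}(v^*(0))$, and $|x|=O(r^{d+1})$.*

*Proof.* Suppose that the evaluation of $v^*$ calls $G$ with input $v$. Set $x_0(v)=1$. If $G$ is internal, let $x_k(v,\cdot,\cdot)$ be the uniform probability distribution on $[u_k]\times[F_{G_k}(u_k)]$. Set all other variables to zero.

At a called node, $O_{k-1}$ and $I_k$ are both uniform on $\{v\}\times[u_k]$, and $Y_G$ is uniform on $[v]\times[F_G(v)]$. At every other node, $Y_G=0$. Equations (6)–(9) and the value of $f$ follow. There are $O(r^d)$ called nodes, each of mass at most $r+1$. □

The next lemma says that leak stays far smaller than miss, although a node of level $i$ performs $r^i$ consecutive lookups. The reason is (3): mass with a wrong input shares a child with the true input in at most $3\nu$ of the $r$ stages.

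**Lemma 4.2** (Error propagation)**.** *Let $x\ge0$ and $\xi=\|\bar Ax-b\|_1$. For every node $G$ of level $i$ and every $v\in V$,*

$$\operatorname{leak}(G,v)\le\gamma_i\operatorname{miss}(G,v)+(12r)^i\,\xi,\qquad\text{where }\gamma_i:=6r\eta(13\nu)^i .$$

*Proof.* Since $\eta=\nu/r^3$, we have $r\eta\le r\gamma_d\le1/4$ for large $r$. Put $g=x_0(v)$ and $e=|x_0|-g$. By (5),

$$\operatorname{sk}(O_0)([v]\times\Lambda)\le g+\eta e,\qquad \operatorname{sk}(O_0)([v]^c\times\Lambda)\ge e/2. \tag{11}$$

If $G$ is a leaf, (5) also gives $Y_G([v]\times[F_G(v)])\ge g$. Hence $\operatorname{leak}(G,v)\le\eta e\le2\eta\operatorname{miss}(G,v)$.

Now let $i\ge1$, and assume the claim at level $i-1$, with $\gamma=\gamma_{i-1}$ and $E=(12r)^{i-1}$. In the notation of (4), define

$$\alpha_k=I_k(v,[u_k]),\qquad \beta_k=O_k(v,[u_{k+1}]),\qquad \Delta=\max_{1\le k\le r}\max\{0,\ g-\alpha_k,\ g-\beta_k\}.$$

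Note that $\beta_0=g$.

First we bound the loss between two stages. Since $|I_k|=|O_k|$, (6) gives $|I_k|\le g+e+r\xi$. We sum (6) over $[v]\times[u_k]$ and apply (5) to both sides. This yields

$$\beta_{k-1}-\alpha_k\ \le\ \eta(|I_k|-\alpha_k)+\xi\ \le\ \eta(e+\Delta)+2\xi. \tag{12}$$

Next we bound the loss within a stage. Let $e_k$ be the mass of $x_0$ on $\{v'\ne v:h_k(v')=h_k(v)\}$. By (3), $\sum_ke_k\le3\nu e$. By (8) and (7),

$$|Y_{G_k}|\le g+e_k+\xi,\qquad Y_{G_k}([u_k]\times\Lambda)\ge\alpha_k-\xi .$$

Therefore $\operatorname{miss}(G_k,u_k)\le e_k+\Delta+2\xi$. By (4), $\beta_k$ is the mass of $x_k(v,\cdot,\cdot)$ on $\Lambda\times[F_{G_k}(u_k)]$. So $\alpha_k-\beta_k$ is at most its mass on $[u_k]\times[F_{G_k}(u_k)]^c$. By (7) and the induction hypothesis,

$$\alpha_k-\beta_k\ \le\ \operatorname{leak}(G_k,u_k)+\xi\ \le\ \gamma(e_k+\Delta)+(E+2)\xi. \tag{13}$$

The final bounds in (12) and (13) are nonnegative, so $\Delta$ is at most their sum over $k$:

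$$\Delta\le r\eta(e+\Delta)+\gamma(3\nu e+r\Delta)+r(E+4)\xi .$$

Because $r\eta+r\gamma\le1/2$, we obtain

$$\Delta\le2(r\eta+3\nu\gamma)e+2r(E+4)\xi. \tag{14}$$

Finally, $\operatorname{sk}(I_k)$ and $\operatorname{sk}(O_k)$ have the same first marginal. By (6), the first marginals of $Y_G$ and $\operatorname{sk}(O_0)$ therefore differ by at most $r\xi$ in the $1$-norm. Also $Y_G([v]\times[F_G(v)])\ge\beta_r\ge g-\Delta$ by (5). Together with (11), this gives

$$\operatorname{leak}(G,v)\le\eta e+\Delta+r\xi,\qquad e\le2\operatorname{miss}(G,v)+2r\xi .$$

Substituting (14), we have

$$\operatorname{leak}(G,v)\le(6r\eta+12\nu\gamma)\big(\operatorname{miss}(G,v)+r\xi\big)+(2E+9)r\xi .$$

The claim follows from $6r\eta+12\nu\gamma\le\gamma_i\le1$ and $2E+10\le12E$. □

**Theorem 4.1** (Optimal value)**.** *For large $r$ and any tables, the optimal value of (10) lies in $[\omega,\omega+1/4]$, where $\omega=\operatorname{idx}(v^*(0))$.*

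*Proof.* The upper bound follows from Lemma 4.1 and $m\ge r^{2d+15}$.

For the lower bound, take a feasible point and let $\xi=\|\bar Ax-b\|_1\le|x^+|+|x^-|$. The first part of (9) gives $\operatorname{miss}({\rm root},0)\le\xi$. By Lemma 4.2,

$$Y_{\rm root}(\Lambda\times[v^*]^c)\le\big((12r)^d+2\big)\xi .$$

The only symbol of $[v^*]$ in $\{0\}\times\mathbb F$ is $(0,v^*(0))$. By the second part of (9),

$$Y_{\rm root}\big(\Lambda,(0,v^*(0))\big)\ge\tfrac1p-\big((12r)^d+3\big)\xi .$$

Hence $f(x)\ge\omega-p^2\big((12r)^d+3\big)\xi\ge\omega-m\xi$, and the objective value is at least $\omega$. □

## 5 Lower Bound

From now on, all table entries are independent and uniform. We first show that $v^*(0)$ is hard to find by a communication protocol. Lemma 5.1 describes what a limited amount of information can reveal about one table. Lemma 5.2 applies it along the evaluation of $v^*$, and Lemma 5.3 bounds the number of rounds. Theorem 5.1 transfers the bound to Schur queries.

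In a *$B$-protocol*, every node broadcasts $B$ bits in each round. Within a round, the nodes speak in decreasing lexicographic order of their positions, with ties broken in a fixed way. A message is a function of the speaker's table and all earlier messages. The output is a function of the messages. We set

$$K=d+1,\qquad t=(2d+1)\log r,\qquad \mu=\lceil\log r\rceil,$$

and we assume

$$t\le B\le N/r^{d+2}. \tag{15}$$

**Lemma 5.1** (Similar to Göös et al. [19] and Coretti et al. [20])**.** *Let $X$ be a random element of $\Sigma^U$, where $\Sigma$ and $U$ are finite, and let $\theta\ge1$. The support of $X$ has a partition in which each part carries a set $\Phi\subseteq U$, with the following properties.*

1. *Conditionally on any part, $\Pr(X_J=a)\le(2\theta/|\Sigma|)^{|J|}$ for all $J\subseteq U\setminus\Phi$ and all $a$.*
2. *If $\Pr(X_J=a)\le2^D(\theta/|\Sigma|)^{|J|}$ for all $J\subseteq U$ and all $a$, then $\Pr(|\Phi|>D+t)\le2^{-t}$.*

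*Proof.* Let $R$ be the portion of the support that is not yet assigned to a part. Choose a maximal set $\Phi$ for which some $a$ satisfies

$$\Pr(X_\Phi=a\mid R)\ge(2\theta/|\Sigma|)^{|\Phi|}.$$

The empty set has this property. Make $R\cap\{X_\Phi=a\}$ the next part, and repeat. Maximality gives property 1.

Under the hypothesis of property 2, the displayed inequality implies $\Pr(R)\le2^{D-|\Phi|}$. So the first part with $|\Phi|>D+t$ and all later parts lie in a set of probability at most $2^{-t}$. □

To analyze a protocol, we interleave its rounds with the disclosure of further information, by calling Visit(root, 0) below. A protocol that has ended is continued with constant messages.

---

**Procedure Visit$(G,v)$**

1. If $G$ is a leaf, run the next round of the protocol, then reveal $s_G(v)$, and return.
2. For each child $G_k=G(k,h_k(v))$, apply Lemma 5.1 with $\theta=1$ to the current conditional law of its table. Reveal the part, and call its set $\Phi(G_k)$. Then reveal $s_G(v)$.
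3. For $k=1,\dots,r$, with $u_k$ as in (4):

   (a) **(Skip)** If $u_k\in\Phi(G_k)$, reveal all tables in the subtree of $G_k$. Abort if this is the $K$-th consecutive skip in this loop.

   (b) **(Enter)** Otherwise, if a round has been run since Step 2, apply Lemma 5.1 with $\theta=2$ to the entries of the table of $G_k$ outside $\Phi(G_k)$. Reveal the part, call its set $\Psi(G_k)$, and abort if $u_k\in\Psi(G_k)$. Whether or not this test was needed, continue with Visit$(G_k,u_k)$.

---

The *history* is the list of all messages and revealed items so far. Each of them is a function of one table and the earlier history. Consequently, the tables are independent given the history, and an item changes the conditional law of its own table only.

The history determines $u_k$ when Step 3 reaches stage $k$. By property 1 of Lemma 5.1, whenever Visit$(G,v)$ begins,

$$\Pr\big(s_G(v)=a\mid\text{history}\big)\le4/|\Sigma_G|\qquad\text{for all }a. \tag{16}$$

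**Lemma 5.2** (No abort)**.** *Under (15), with probability $1-o(1)$, every function $F_G$ is at most $\mu$-to-one and the procedure does not abort.*

*Proof.* We proceed in four steps.

*Preimages.* Each $F_G$ is a uniformly random function, because the last salt in (4) is independent of the other terms. So some $F_G$ has a preimage larger than $\mu$ with probability $O(r^{2d}N/\mu!)=o(1)$.

*Sizes of $\Phi$ and $\Psi$.* Consider a period in which the only items concerning a given table are its own messages. Let $\pi_j$ be the probability, under the law of the table at the start of the period, of being consistent with the first $j$ of these messages. A message has $2^B$ possible values, so $2^{-Bj}/\pi_j$ is a nonnegative supermartingale. With probability at least $1-2^{-t}$, we therefore have $\pi_j\ge2^{-Bj-t}$ for all $j$.

We use this for the period before the first partition of a table and for the period after it. It supplies the hypothesis of property 2 of Lemma 5.1 with $D=Bj+t$, for $\theta=1$ and $\theta=2$ respectively. At most $r^d$ rounds are run in total, and at most $r^i$ during a visit to a node of level $i$. Hence, for a child $G'$ of a node of level $i$,

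$$|\Phi(G')|\le3Br^d,\qquad |\Psi(G')|\le3Br^i. \tag{17}$$

These bounds hold for all sets produced by the procedure, except with probability $O(r^{2d}2^{-t})=o(1)$.

*Aborts in Step 3(a).* Condition on the history just before $s_G(v)$ is revealed in Step 2, and on all tables other than $s_G$. The map from the salts to $(u_1,\dots,u_{r+1})$ is then a bijection. By (16), the law of this vector is at most four times the uniform law.

If the sets $\Phi(G_k)$ satisfy (17), they have density at most $3/r^2$ by (15). So $K$ consecutive skips occur with probability at most $4r(3/r^2)^K$. The sum over the $O(r^d)$ positions is $o(1)$.

*Aborts in Step 3(b).* The *successors* of a visited leaf $L$ are the called nodes that are later siblings of $L$ or of an ancestor of $L$. We list them in order of evaluation. They are determined by the history when the visit to $L$ begins.

After $L$, the procedure skips successors until it reaches the first one, say $G'$, that is not skipped. It tests $G'$ in Step 3(b), and then descends to the next leaf without running a round. So $G'$ is the only node tested between two rounds. Unless Step 3(a) has aborted, at most $Kd$ successors precede $G'$.

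Fix a position for $L$ and a position for a successor $G'$ that is preceded by at most $Kd$ successors. Let $i$ be the level of the parent of $G'$. Condition on the history when Visit$(L,u)$ begins, and on all tables other than $s_L$.

In the next round, $G'$ speaks before $L$. So its message is determined by the conditioning, and so is the set $\Psi(G')$ that Step 3(b) would produce after this round. The input of $G'$ is obtained from $s_L(u)$ by adding salts that are already revealed and applying at most $Kd$ functions $F_{G''}$. These functions belong to subtrees that do not contain $L$, so they are determined too.

Suppose that these functions are at most $\mu$-to-one and that $\Psi(G')$ satisfies (17). By (16), the input of $G'$ lies in $\Psi(G')$ with probability at most

$$\frac4N\,\mu^{Kd}\cdot3Br^i .$$

There are $r^{d-i+1}$ positions for $G'$. For each of them, the position of $L$ is determined by the numbers of preceding successors at each level, so it has at most $(Kd+1)^d$ values. The total probability is

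$$O\big(\mu^{Kd}Br^{d+1}/N\big)=O(\mu^{Kd}/r)=o(1).\qquad\square$$

**Lemma 5.3** (Number of rounds)**.** *Under (15), a $B$-protocol with fewer than $\lfloor r/K\rfloor^d$ rounds outputs $v^*(0)$ with probability $o(1)$.*

*Proof.* Assume the event of Lemma 5.2. Every visited internal node has at least $\lfloor r/K\rfloor$ visited children, so at least $\lfloor r/K\rfloor^d$ leaves are visited. One round is run for each of them. The protocol has therefore ended before the last visited leaf is entered. That leaf has at most $Kd$ successors, which leaves $O(1)$ possibilities for its position.

Fix one such position. Consider a history at which Visit$(L,u)$ begins at this position after the protocol has ended. Condition on this history and on all tables other than $s_L$. The output is now fixed, and it equals $v(0)$ for exactly $N/p$ pointers $v$.

As in the previous proof, $v^*$ is obtained from $s_L(u)$ by translations and at most $Kd$ determined functions. If these are at most $\mu$-to-one, then by (16) the output is correct with probability at most $4\mu^{Kd}/p=o(1)$. A union bound over the positions completes the proof. □

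**Theorem 5.1** (Lower bound)**.** *For all $\delta>0$ and $\kappa>1$ there is an $m_0$ with the following property. Let $m\ge m_0$ and $3m\le n\le m^\kappa$. Consider a randomized method that, for every $m\times n$ instance satisfying Assumption 1, finds the optimal value within $1/4$ with probability at least $2/3$. Put*

$$T(S):=\Big\lfloor m^{-\delta}\min\big\{\sqrt m,\ (n/S)^{1/3}\big\}\Big\rfloor .$$

1. *If the method accesses the data by $(\ell,w)$-queries, with $\ell\ge\log n$ and $w\ge1$, then it needs at least $T(\ell w)$ queries in the worst case.*
2. *If the method reads the columns in passes, in the given order, with $S\ge1$ bits of memory, then it needs at least $T(S)$ passes in the worst case.*

*Proof.* In case 1, put $S=\ell w$. Let $\tau=\min\{\sqrt m,(n/S)^{1/3}\}$. We may assume $\tau\ge m^\delta$, since otherwise $T(S)=0$. Choose $d$ with $8/(d+16)<\delta$, and choose a prime $r$ with

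$$\tfrac12\,\tau^{1/(d+16)}\le r\le\tau^{1/(d+16)} .$$

Put $B=r^{29}S$, and let $\nu$ be the least integer with $N=r^{3\nu}\ge r^{d+2}B$. Since $S\le n\le m^\kappa$ and $r\ge\frac12m^{\delta/(d+16)}$, the integer $\nu$ is bounded in terms of $\delta$ and $\kappa$. So (15) holds, and the preceding results apply once $m_0$ is large.

We check the dimensions. We have $m\ge\tau^2\ge r^{2d+15}$. Since $N<r^{d+34}S$, the matrix $\bar A$ has $O(r^{3d+47}S)$ columns. For large $r$, this is at most $\tau^3S/3\le n/3$. The variables $x^\pm$ add $2m\le2n/3$ columns. We reach exactly $n$ columns by adding zero columns of cost $1$.

Next we simulate the method by a $B$-protocol. The columns that belong to no node are known in advance.

In case 1, one round simulates one query. Every node broadcasts the sum of the matrices $M_j$ over its own columns. This sum has $O(r^{28})$ entries of $O(\ell)$ bits. The node also broadcasts its $w$ highest-scoring columns. Each of these is described by its index, its score, and one table entry, which takes $O(\ell+r\log r)$ bits. The total is at most $B$, and the messages determine the answer to the query.

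In case 2, one round simulates one pass. We place the known columns first, and then the columns of the nodes in speaking order. Every node continues the pass through its own columns and broadcasts the memory.

By Theorem 4.1, an estimate within $1/4$ of the optimal value determines $v^*(0)$. By averaging, we can fix the random choices of the method so that the protocol succeeds on random tables with probability at least $2/3$. By Lemma 5.3, the number of rounds is at least

$$\lfloor r/K\rfloor^d=\Omega\big(\tau^{\,d/(d+16)}\big)=\Omega\big(\tau\,m^{-8/(d+16)}\big).$$

This exceeds $m^{-\delta}\tau$ for large $m$. □

**Corollary 5.1** (Bounds in $n$ and $m$)**.** *The following hold for the task of Theorem 5.1, and hence for any method that solves general block-diagonal SDPs to the same accuracy.*

1. *If $\ell w=n^{o(1)}$, then $n^{1/3-o(1)}$ Schur queries are necessary for matrix order $n$.*
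2. *If $\ell w=n^{o(1)}$ and $m^{3/2}\le n\le m^{O(1)}$, then $m^{1/2-o(1)}$ Schur queries are necessary.*
3. *For fixed $\varepsilon\in(0,1)$ and $n=\lceil m^{3/(2\varepsilon)}\rceil$, a streaming method with $n^{1-\varepsilon}$ bits of memory needs $m^{1/2-o(1)}$ passes.*

*Proof.* Raising $\ell$ to $\lceil\log n\rceil$ only strengthens a method. Apply Theorem 5.1 with $\delta$ arbitrarily small, taking $m=\lfloor n^{2/3}\rfloor$ for the first claim. □

## 6 Upper Bound

In this section, we show that about $n^{1/3}$ queries also suffice for LP. We count only queries, and we do not analyze rounding errors. We use two known facts.

1. Every convex body in $\mathbb R^k$ has a self-concordant barrier with parameter $O(k)$ [22].
2. A polytope in $\mathbb R^k$ with $n$ constraints has the Lee–Sidford barrier, with parameter $k\operatorname{polylog}n$ [8]. Liu et al. [9, Sects. 2.1, 2.2, and 7.4] approximate its gradient and Hessian from $\operatorname{polylog}n$ weighted Gram matrices and weighted sums of the constraint vectors. Their path-following algorithm accepts any $\vartheta$-self-concordant barrier with such approximations. It takes $\sqrt\vartheta\operatorname{polylog}n$ steps when the feasible region has a known inner ball and the radii, the objective, and the inverse accuracy are polynomially bounded.

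**Theorem 6.1** (Upper bound in exact arithmetic)**.** *Under Assumption 1, the optimal value can be found within $1/4$ with $\min\{\sqrt m,n^{1/3}\}\operatorname{polylog}n$ Schur queries evaluated in exact arithmetic. The queries ask only for input entries, weighted Gram matrices, and weighted sums of columns. The computation between queries is unrestricted.*

*Proof.* The bound in $m$ is fact 2 applied to the dual problem.

For the bound in $n$, regard the first $2m$ columns as read. Choose a maximal matching between unread columns $j$ and rows $i\in J_j$. One query reads all matched columns: each writes its cost and its entries into the row of $M_j$ to which it is matched. Repeat until the matching just read has fewer than $n^{2/3}$ edges. This takes at most $n^{1/3}+1$ queries.

Let $J$ be the set of rows in the last matching. By maximality, $J_j\subseteq J$ for every unread column $j$. The dual problem is now to maximize $\zeta$ over the pairs $(y_J,\zeta)$ that satisfy two conditions:

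- $y_J$ extends to a vector $y$ that satisfies the constraints already read and $-2m^2\le\zeta\le b^Ty$;
- $y_J$ satisfies the unread constraints and $\|y_J\|_\infty\le m$.

The first condition defines a known convex body of dimension $|J|+1$, so its barrier from fact 1 needs no queries. For the second condition we use fact 2. The sum of the two barriers has parameter $(|J|+1)\operatorname{polylog}n$. The feasible region is polynomially bounded and contains a ball of inverse polynomial radius about $(0,-m^2)$. Hence path following takes $n^{1/3}\operatorname{polylog}n$ further queries. □

## 7 Conclusions

We proved that a method for block-diagonal SDP needs $n^{1/3-o(1)}$ Schur queries in the worst case, provided that it uses $n^{o(1)}$-bit numbers and discloses $n^{o(1)}$ raw blocks per query. Constraint reduction can make each Schur complement cheaper, and a well-chosen corrector can make the final phase superlinear. Within this model, neither can bring the total number of queries below that bound, even on polynomially scaled LPs.

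The bound does not reach the classical $\sqrt n$. Theorem 6.1 indicates that, for LP, any further obstruction must come from the cost of computation and not from the information in the queries. Two questions remain. First, the proof of Theorem 6.1 does not extend to large semidefinite blocks, so the exponent for general SDP may exceed $1/3$. Second, if a method copies $w=m$ raw blocks per iteration, Theorem 5.1 gives only $n^{1/5-o(1)}$, and we do not know the sharp dependence on $w$.
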